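# Threshold Power Control for Dense Wireless Networks with Any Finite Buffer and Any Number of Fading Levels

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the tradeoff between power and backlog in a dense uplink with Bernoulli arrivals, i.i.d. finite-state fading, an SINR target below one and a non-binding peak power. Larrañaga, Assaad and De Turck proposed a mean-field threshold policy for this network when buffers hold one packet and channels are GOOD or BAD. We treat every buffer size $Q$, every number $K$ of nonzero channel gains and every noise level. In the exact mean-field limit, every control is matched or improved in bias by a threshold control that serves nested intervals of queue lengths. If $K=1$ or $Q=1$, an equilibrium is average optimal and a stationary threshold policy is bias optimal. For every $K,Q\ge2$, some networks have a periodic control that beats all equilibria. With $N$ users, our policy is within $O(N^{-1/2})$ of the optimal cost per user, and within $O(1/N)$ if $K=1$ or $Q=1$. The earlier policy loses a constant on an explicit range of noise levels.

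## I. Introduction

In machine-type communications, many devices share one band, and each transmission raises the power that the others need. A controller that weighs energy against backlog must look at channels and queues together. This gives a Markov Decision Process (MDP) whose size grows quickly with the number of devices. Larrañaga, Assaad and De Turck [1] approximated this MDP by a deterministic control problem. Their main result [1, Prop. 5] is a bias-optimal threshold rule for that problem. It requires a buffer of one packet and a GOOD/BAD channel, and their analysis of equilibria uses an upper bound on the noise. Its performance in the stochastic network is assessed numerically.

Threshold results are known for several neighboring models. For a single fading link, optimal thresholds are monotone in the queue length when the buffer is large enough never to overflow [2], [3]. For many users, a channel threshold is studied in [4] for a time-division downlink, and Whittle's index policy is shown to be asymptotically optimal for channel allocation in [5]. These models have no mutual interference. General convergence results for mean-field MDPs are given in [6]–[8]; they do not identify the shape of the optimal control. When users are coupled through linear budgets, gaps of order $1/N$ or smaller are known under non-degeneracy and stability assumptions [9], [10]. In our network the coupling is through the power cost, which is not convex once there are two nonzero gains.

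We keep the stochastic model of [1] and go further in three respects. First, we prove a threshold structure for all buffer sizes, finite fading alphabets and noise levels (Theorem 3). Second, we determine exactly the pairs $(K,Q)$ for which an equilibrium is always average optimal (Theorems 1 and 2), a property on which the method of [1] rests. Third, we bound the loss in the $N$-user network (Theorem 4), and show that the rule of [1] can fail to be asymptotically optimal (Proposition 3).

## II. System Model

There are $N$ users and one base station, and time is slotted. The gain $h_n(t)$ of user $n$ takes the values $0=c_0<c_1<\dots<c_K$ with probabilities $\beta_0,\dots,\beta_K$. We assume $0<\beta_k<1$ for $k\ge1$, allow $\beta_0=0$, and write $\beta=1-\beta_0$. With powers $P_n(t)\in[0,P_{\max}]$ and noise $N_0>0$,
$$
\mathrm{SINR}_n(t)=\frac{h_n(t)P_n(t)}{N_0+\frac1N\sum_{j\ne n}h_j(t)P_j(t)} .
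$$
A backlogged user is *served*, and delivers one packet, if its SINR is at least $\theta$. At the end of the slot it receives $A_n(t)\in\{0,1\}$ packets, where $\mathbb P(A_n(t)=1)=\rho\in(0,1)$. Gains and arrivals are all independent. Buffers hold $Q\ge1$ packets and overflow is dropped, so
$$
q_n(t+1)=\min\big\{Q,\ (q_n(t)-\mathbf 1_{\{\mathrm{SINR}_n(t)\ge\theta\}})^++A_n(t)\big\}.
$$
The following standing assumption combines Assumptions 1 and 2 of [1]. Their Assumption 3, which we drop, corresponds to $K=Q=1$.

**Assumption 1.** $0<\theta<1$ and $P_{\max}\ge\theta N_0/((1-\theta)c_1)$.

**Proposition 1.** *To serve a given set of $j$ users with nonzero gains, each of them needs $h_nP_n\ge x^\circ:=\theta N_0/(1-\theta(j-1)/N)$. Taking equality, with all other users silent, is feasible and serves them.*

*Proof.* Let $X$ be the total received power of the set. Service requires $(1+\theta/N)h_nP_n\ge\theta(N_0+X/N)$. Summing gives $X\ge jx^\circ$, and substituting back gives $h_nP_n\ge x^\circ$. At equality each SINR equals $\theta$, and Assumption 1 gives $P_n\le P_{\max}$. ∎

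## III. Control Problem Formulation

Fix $\lambda>0$ and the initial queues. A policy $\phi$ may be randomized and may use the whole history, including the current gains. Its cost per user is
$$
\mathcal L_N^\phi=\limsup_{T\to\infty}\frac1{NT}\sum_{t<T}\sum_{n=1}^N\mathbb E\,[P_n(t)+\lambda q_n(t)] .
$$

### A. Mean-field approach

A *state* is a probability vector $m=(m_0,\dots,m_Q)$ of queue lengths. An *action* specifies the mass $a_{qk}\in[0,\beta_km_q]$ of served users with queue $q\ge1$ and gain $c_k$, $k\ge1$. Put $a_q=\sum_ka_{qk}$ and $y_q=m_q-a_q+a_{q+1}$, with $a_0=a_{Q+1}=y_{-1}=0$. The next state $\Phi(m,a)$ is linear in $(m,a)$:
$$
\Phi_q=(1-\rho)y_q+\rho y_{q-1}\quad(q<Q),\qquad \Phi_Q=y_Q+\rho y_{Q-1}.
$$
Let $w_k=\theta N_0/c_k$. By Proposition 1, the limiting cost of a slot is
$$
C(m,a)=\lambda\sum_q qm_q+\frac{w}{1-\theta u},\qquad u=\sum_{q,k}a_{qk},\quad w=\sum_{q,k}w_ka_{qk}. \tag{1}
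$$
A *trajectory* is a sequence of states and actions with $m(t+1)=\Phi(m(t),a(t))$. We write $C_t$ for its cost in slot $t$, and $\|\cdot\|$ for the $\ell^1$ norm.

**Remark 1.** The deterministic problem of [1] is in continuous time, and it does not weight the power of a class of users by the mass of that class. It therefore differs from ours even when $K=Q=1$. We use (1) because it is the exact limit of the stochastic problem, as Theorem 4 shows. Section IV compares the two policies in that stochastic problem.

**Proposition 2.** *The optimal average cost $g^*$ does not depend on the initial state. Define the bias of a trajectory as $\limsup_T\sum_{t<T}(C_t-g^*)$, and let $V(m)$ be its infimum over trajectories from $m$. Then $V$ is finite and Lipschitz, and*
$$
g^*+V(m)=\min_a\{C(m,a)+V(\Phi(m,a))\}. \tag{2}
$$

The proof is in Appendix A. We call the minimizers in (2) *Bellman actions*. With $r(m,a)=C(m,a)-g^*+V(\Phi(m,a))-V(m)\ge0$, every trajectory satisfies
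$$
\sum_{t<T}(C_t-g^*)=\sum_{t<T}r_t+V(m(0))-V(m(T)). \tag{3}
$$
In particular, trajectories of Bellman actions are average optimal.

### B. Average optimal control

An *equilibrium* is a state-action pair with $\Phi(m,a)=m$. Let $E^*$ be the least cost of an equilibrium.

For $K=1$ there is a closed form. A user who transmits whenever possible has the stationary law
$$
\pi_q=\frac{\pi_0}{1-\beta}\Big(\frac{\rho(1-\beta)}{\beta(1-\rho)}\Big)^q,\qquad 1\le q\le Q,
$$
with throughput $\bar u=\beta(1-\pi_0)$ and mean queue $\bar q=\sum_qq\pi_q$. Set
$$
p^\circ=\frac{\lambda(Q-\bar q)}{\bar u},\qquad u^*=\min\Big\{\bar u,\ \frac1\theta\Big(1-\sqrt{w_1/p^\circ}\Big)^+\Big\}. \tag{4}
$$

**Theorem 1.** *Let $K=1$ or $Q=1$. Then $g^*=E^*$, and all optimal equilibria have the same state $m^*$. Along any trajectory, either $\sum_t(C_t-E^*)$ converges and $m(t)\to m^*$, or the series diverges to $+\infty$.*

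*If $K=1$, put $\alpha=u^*/\bar u$. An optimal equilibrium is*
$$
m_q^*=\alpha\pi_q+(1-\alpha)\mathbf 1_{\{q=Q\}},\qquad a_q^*=\alpha\beta\pi_q\quad(q\ge1),
$$
*and $E^*=\lambda Q-p^\circ u^*+w_1u^*/(1-\theta u^*)$.*

The proof is in Appendix B. With a GOOD/BAD channel, only users with a *full* buffer are held back at this equilibrium. Optimal service is thus not increasing in the queue length, because the model does not charge for overflow.

The hypothesis of Theorem 1 cannot be extended to any other pair $(K,Q)$.

**Theorem 2.** *For every $K\ge2$ and $Q\ge2$ there are parameters satisfying Assumption 1, with $\theta$ arbitrarily small, for which a trajectory of period $Q$ has average cost strictly below $E^*$.*

The proof is in Appendix C. In these networks $g^*<E^*$, so a bias measured from $E^*$, as in [1], has infimum $-\infty$.

### C. Bias-optimal solution

**Definition 1.** An action is a *threshold action* if there are possibly empty integer intervals $\emptyset=I_0\subseteq I_1\subseteq\dots\subseteq I_K\subseteq\{1,\dots,Q\}$ such that

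- $a_{qk}=0$ if $q\notin I_k$;
- $a_{qk}=\beta_km_q$ if $q\in I_{k-1}$, or if $q\in I_k$ is not an endpoint of $I_k$.

Each gain thus has a lower and an upper queue threshold, and each queue length has a gain threshold. Partial service occurs only at the thresholds. The following is our main result.

**Theorem 3.** *Under Assumption 1, the following hold for all $K$, $Q$ and $N_0$.*

1. *Every Bellman action is a threshold action. Every bias-optimal trajectory uses only Bellman actions.*
2. *For every trajectory, with costs $\bar C_t$, there is a trajectory of threshold actions from the same state such that $\lim_T\sum_{t<T}(C_t-\bar C_t)\in[-\infty,0]$.*
3. *If $K=1$ or $Q=1$, every trajectory of Bellman actions is bias optimal. Hence a stationary threshold policy is bias optimal from every state.*

The proof is in Appendix D. The intervals depend on $m$ through (2), whose dimension does not grow with $N$. For $K,Q\ge2$, part 2 shows that threshold controls give the infimum $V(m)$; we do not claim that this infimum is attained. For $K=1$ and $Q\le2$, Definition 1 is no restriction, and the structural information comes from Theorem 1 and Proposition 3.

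## IV. Performance in the Finite Network

Take a trajectory of Bellman actions that starts at the empirical law of the initial queues. Under the policy $\phi^*$, a user with queue $q$ and gain $c_k$ transmits in slot $t$ with probability $a_{qk}(t)/(\beta_km_q(t))$, independently of the others (with $0/0=0$). Powers are set by Proposition 1.

**Theorem 4.** *Under Assumption 1 there is a constant $\kappa$, independent of $N$ and of the initial queues, such that*
$$
g^*-\frac{\kappa}{\sqrt N}\le\inf_\phi\mathcal L_N^\phi\le\mathcal L_N^{\phi^*}\le g^*+\frac\kappa N .
$$
*If $K=1$ or $Q=1$, the lower bound improves to $g^*-\kappa/N$.*

The proof is in Appendix E. It needs no non-degeneracy or stability hypothesis.

We now return to the setting of [1]. Call a policy *all-or-nothing* if in each slot it serves either all backlogged users with a GOOD channel or none. The rule of [1, Prop. 5] is of this kind, whatever its threshold.

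**Proposition 3.** *Let $K=Q=1$, so that $p^\circ=\lambda(1-\rho)/\rho$ and $\bar u=\beta\rho/(\rho+\beta(1-\rho))$. Suppose that*
$$
p^\circ(1-\theta\bar u)^2<\theta N_0/c_1<p^\circ . \tag{5}
$$

1. *The feedback $u=\min\{\beta m_1,u^*\}$ is bias optimal.*
2. *There is $\varepsilon_0>0$ such that, for all large $N$, every all-or-nothing policy $\phi$ has $\mathcal L_N^\phi\ge\mathcal L_N^{\phi^*}+\varepsilon_0$.*

The proof is in Appendix F. The parameters tested in [1] lie below the range (5), so those experiments do not reveal this loss.

## V. Conclusion

Under i.i.d. fading and Assumption 1, threshold control remains sufficient in the mean-field limit for any buffer size and any finite set of gains, provided each gain is given two queue thresholds. Operation at an equilibrium is optimal for all parameter values exactly when $K=1$ or $Q=1$. In those cases a threshold policy is bias optimal and loses $O(1/N)$ per user. We leave open Markovian fading, as well as attainment of the bias and the sharp rate in $N$ when $K,Q\ge2$.

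## VI. Appendix

### A. Preliminaries and proof of Proposition 2

**Prices.** The marginal cost of serving a user with gain $c_k$ is
$$
p_k=\frac{\partial C}{\partial a_{qk}}=\frac{w_k}{1-\theta u}+\frac{\theta w}{(1-\theta u)^2},\qquad p_1>\dots>p_K>0. \tag{6}
$$
For any positive prices put $F(y)=\sum_{k\ge1}\beta_k(y-p_k)^+$. For $v\in\mathbb R^{Q+1}$ and $1\le q\le Q$ put
$$
D_q=v_q-v_{q-1},\qquad \Delta_q=(1-\rho)D_q+\rho D_{q+1},
$$
with $D_{Q+1}=\Delta_0=0$. The definition of $\Phi$ gives
$$
v\cdot\Phi(m,a)=\sum_qm_q(v_q+\rho D_{q+1})-\sum_q\Delta_qa_q. \tag{7}
$$
Writing $(\mathcal Tv)_q=\lambda q+v_q+\rho D_{q+1}-F(\Delta_q)$, we obtain
$$
\lambda\sum_qqm_q+\sum_{q,k}p_ka_{qk}+v\cdot\Phi(m,a)=m\cdot\mathcal Tv+S(m,a), \tag{8}
$$
where $S=\sum_{q,k}[(p_k-\Delta_q)a_{qk}+\beta_km_q(\Delta_q-p_k)^+]\ge0$. Moreover, $S=0$ if and only if
$$
a_{qk}=\beta_km_q\ \text{ whenever }\Delta_q>p_k,\qquad a_{qk}=0\ \text{ whenever }\Delta_q<p_k. \tag{9}
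$$

**Coupling.** A single user who follows any causal randomized rule generates a trajectory through its state and service probabilities. Every trajectory arises in this way, from the transmission probabilities $a_{qk}(t)/(\beta_km_q(t))$. The next lemma is in the spirit of the synchronization argument of [11].

**Lemma 1.** *Let $H=Q/\min\{\rho,\beta(1-\rho)\}^Q$. Let two users share gains and arrivals, and let the first follow any rule. The second has a rule under which their queues and decisions agree from some slot on, and this slot has mean at most $H$. Consequently, for any trajectory and any state $m'(0)$, some trajectory from $m'(0)$ satisfies*
$$
\sum_{t\ge0}\big(\|m(t)-m'(t)\|+\|a(t)-a'(t)\|\big)\le2H\|m(0)-m'(0)\|.
$$

*Proof.* The second user transmits whenever possible while its queue is longer, stays silent while it is shorter, and copies the first user once the queues are equal. The queues cannot cross without meeting. In the first case, $Q$ consecutive slots with nonzero gain and no arrival force a meeting. In the second case, $Q$ consecutive arrivals do. This gives the bound $H$.

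Now couple the initial queues so that they differ with probability $\frac12\|m(0)-m'(0)\|$. Each norm in the sum is at most twice the probability that the queues still differ in slot $t$. ∎

*Proof of Proposition 2.* The argument is classical; compare [12]. Let $V_T$ be the optimal cost over $T$ slots. Since $C$ is Lipschitz, Lemma 1 makes every $V_T$ Lipschitz with one constant $L$, so $\max V_T-\min V_T\le2L$. The sequence $\max V_T$ is subadditive and $\min V_T$ is superadditive. Fekete's lemma gives $g^*$ with $\min V_T\le Tg^*\le\max V_T$. Hence $|V_T-Tg^*|\le2L$ and $V\ge-2L$.

The first $t$ slots of an optimal $T$-slot trajectory cost $V_T(m(0))-V_{T-t}(m(t))\le tg^*+4L$. A subsequential limit as $T\to\infty$ shows that $V\le4L$. Thus $g^*$ is the optimal average cost. Lemma 1 makes $V$ $L$-Lipschitz, and separating the first slot gives (2). ∎

### B. Proof of Theorem 1

We use the dissipativity method [13], [14]. In each case we construct an equilibrium $(m^*,a^*)$, of cost $C^*$, and a polynomial $\psi$ of degree at most two such that
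$$
R(m,a):=C(m,a)-C^*+\psi(\Phi(m,a))-\psi(m)\ge0, \tag{10}
$$
and such that $\sum_tR_t<\infty$ implies $m(t)\to m^*$. Summing (10) then gives $g^*=E^*=C^*$ and the statement on the series. Every optimal equilibrium has $R=0$, so its state is $m^*$. Throughout, $\delta$ denotes deviation from $(m^*,a^*)$.

**The case $K=1$.** Let $\varphi(u)=w_1u/(1-\theta u)$ and $p=\min\{p^\circ,\varphi'(\bar u)\}$. By (4), $u^*$ minimizes $\varphi(u)-pu$ on $[0,1]$. Since $\varphi''\ge2\theta w_1$,
$$
B(u):=\varphi(u)-\varphi(u^*)-p(u-u^*)\ge\theta w_1(u-u^*)^2 .
$$
A user who transmits whenever possible and pays $p$ per packet has average cost $\gamma=\lambda\bar q+p\bar u\le\lambda Q$. Its chain is irreducible, so its Poisson equation has a solution $v$. With $e_0=0$ and $e_q=\Delta_q-p$ for $q\ge1$, that equation reads
$$
\gamma=\lambda q+\rho D_{q+1}-\beta e_q,\qquad0\le q\le Q .
$$
At $q=Q$ it gives $e_Q\ge0$, with equality if $p=p^\circ$. Subtracting consecutive equations gives $D_q=\lambda+p+(1-\beta)e_q+\beta e_{q-1}$. So for $0<q<Q$, the number $e_q$ is $\lambda$ plus a convex combination of $e_{q-1},e_q,e_{q+1}$. The minimum of $e$ is therefore attained at an endpoint. It follows that $e\ge0$, and that $e_q\ge\lambda$ for $0<q<Q$.

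The pair $(m^*,a^*)$ in the theorem is an equilibrium, by linearity of $\Phi$. By (7),
$$
C(m,a)+v\cdot(\Phi(m,a)-m)=\gamma+\varphi(u)-pu+\sum_{q\ge1}e_q(\beta m_q-a_q).
$$
The last sum vanishes at $(m^*,a^*)$, because either $\alpha=1$ or $p=p^\circ$. With $\psi(m)=v\cdot m$ we get
$$
R=B(u)+\sum_{q\ge1}e_q(\beta m_q-a_q), \tag{11}
$$
which proves (10).

Suppose that $\sum R_t<\infty$. Then $\delta u(t)\to0$, and $\beta m_q(t)-a_q(t)\to0$ for $0<q<Q$. Put $z_q=\sum_{j\ge q}\delta m_j$. We have
$$
\delta a_q=\beta(z_q-z_{q+1})+o(1)\quad(0<q<Q),\qquad \delta a_Q=\beta(z_Q-z_1)+o(1).
$$
Service replaces $z_q$ by $z_q-\delta a_q$. Up to $o(1)$, it thus multiplies $(z_1,\dots,z_Q)$ by $(1-\beta)I+\beta J$, where $J$ is a cyclic shift. Arrivals then replace $z_q$ by $(1-\rho)z_q+\rho z_{q-1}$, with $z_0=0$. The product of these two matrices is irreducible and substochastic, and its first row sums to $1-\rho$. Its spectral radius is less than one, so $z(t)\to0$.

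**The case $Q=1$.** Write $x=m_1$. The next state is $x'=\rho+(1-\rho)(x-u)$. Let $(x^*,a^*)$ be any optimal equilibrium, with values $u^*,w^*$ and prices (6). Then $x^*\ge\rho$ and $x^*-u^*=1-u^*/\rho\ge0$.

The constraints are linear, so there is a multiplier $D$ such that $(x^*,a^*)$ minimizes $\lambda x+\sum_kp_ka_{1k}+D(x'-x)$ on the cone $\{0\le a_{1k}\le\beta_kx\}$. Put $\Delta=(1-\rho)D$. Minimizing in $a$ shows that $a^*$ satisfies (9). Minimizing in $x$, where $x^*>0$, gives
$$
\lambda=\rho D+F(\Delta), \tag{12}
$$
and in particular $\Delta>0$.

Let $\nu=1/\theta-u^*$ and $\Gamma=1/(\theta\nu^2)$, so that $p_k=\Gamma(\nu w_k+w^*)$. Define $\sigma$ by $\Delta=\Gamma(\nu\sigma+w^*)$, and put $\tau=\sum_{k\ge1}\beta_k(\sigma-w_k)^+$. Then $F(\Delta)=\Gamma\nu\tau$, and (9) gives $w^*=\sigma u^*-\tau x^*$. If $u^*>0$, then $\sigma\ge w_K>0$. If $u^*=0$, then $w^*=0$ and again $\sigma>0$. Hence $\sigma>\tau\ge0$.

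Every action satisfies $w\ge\sigma u-\tau x$. For use in Appendix E we assume only that
$$
0\le u\le x\le1,\qquad w\ge0,\qquad w\ge\sigma u-\tau x-\xi \tag{13}
$$
for some real $\xi$. With $y=\delta x-\delta u$, we claim that
$$
\frac{w}{1-\theta u}\ge\Gamma\Big\{(\sigma u-\tau x)(\nu+\delta u)-\frac\tau2\big((\delta u)^2+\rho y^2\big)-\nu\xi-|\xi\,\delta u|\Big\}. \tag{14}
$$
If $\nu+\delta u\ge0$, this follows from (13) and the tangent bound $1/(1-\theta u)\ge\Gamma(\nu+\delta u)$.

Otherwise put $d=-\delta u$. Then $1-u^*<\nu<d\le u^*\le\rho$, so $\rho>1/2$ and $\chi:=2-1/\rho\in(0,1)$. The nonnegative numbers $x-u$ and $d-\nu$ have sum at most $y+d-(1/\rho-1)u^*\le y+\chi d$. By the Cauchy–Schwarz inequality and $\chi^2\le\chi$,
$$
4(x-u)(d-\nu)\le(y+\chi d)^2\le(1/\rho+\chi^2)(\rho y^2+d^2)\le2(\rho y^2+d^2).
$$
Also $(\sigma u-\tau x)(\nu+\delta u)\le\tau(x-u)(d-\nu)$ and $-\nu\xi-|\xi|d\le0$. The right side of (14) is therefore nonpositive, and the claim follows.

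Take $\psi=Dx-\frac12\Gamma\tau(\delta x)^2$. In (14) substitute $\sigma u-\tau x=w^*+\sigma\delta u-\tau\delta x$, and use $\delta x'=(1-\rho)y$. The terms of $R$ that are linear in $(\delta x,\delta u)$ cancel by (12). The quadratic terms add up to $\Gamma[(\sigma-\tau)(\delta u)^2+\frac\tau2\rho(1-\rho)y^2]$. Thus
$$
R\ge\Gamma\big\{(\sigma-\tau)(\delta u)^2-\nu\xi-|\xi\,\delta u|\big\}. \tag{15}
$$
Taking $\xi=0$ proves (10). If $\sum R_t<\infty$, then $\delta u(t)\to0$, and $\delta x'=(1-\rho)(\delta x-\delta u)$ gives $\delta x(t)\to0$. ∎

### C. Proof of Theorem 2

We construct the best equilibrium from its prices and then perturb it periodically, as in the frequency test of [15]. Take $\lambda=\rho$, $\beta=1-\epsilon$ and $\omega=e^{2\pi i/Q}$. We choose $\epsilon$ first, then $\rho$, then the channel probabilities, and finally $\theta$.

**Step 1: a transfer function.** Let $W$ be the transition matrix of a user who transmits whenever possible, restricted to $\{0,\dots,Q-1\}$. Let $\mathbf e$ be the unit row vector at $Q-1$, let $\mathbf j=(0,1,\dots,1)^\top$, and put
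$$
U(z)=1+(1-\rho)\beta z\,\mathbf e(I-zW)^{-1}\mathbf j .
$$
For $\rho>0$ the spectral radius of $W$ is less than one, and $U(1)\ge1$. At $\rho=0$, $W$ is triangular with eigenvalues $1$ and $\epsilon$, so $U(\omega)$ is continuous there. With $\zeta=\beta\omega/(1-\epsilon\omega)$, its value at $\rho=0$ is
$$
U_0=1+\zeta+\dots+\zeta^{Q-1}=\frac{1-\zeta^Q}{1-\zeta}=Q\epsilon+O(\epsilon^2),
$$
because $\omega/\zeta=1+\epsilon(1-\omega)+O(\epsilon^2)$. Fix $\epsilon>0$ so small that $Q|U_0|^2<(Q-\frac32)\operatorname{Re}U_0$.

**Step 2: prices.** Set $D_1=Q$ and $D_Q=3/2$. Determine $D_2,\dots,D_{Q-1}$ and $\bar p$ from
$$
\beta(\Delta_q-\bar p)=\rho(D_{q+1}-Q+q),\qquad0<q<Q. \tag{16}
$$
At $\rho=0$ this linear system is nonsingular, and all unknowns equal $Q$. For small $\rho>0$ the right sides are therefore positive, so $\Delta_q>\bar p$ for $0<q<Q$. Put $p_K=\Delta_Q=\frac32(1-\rho)$. Fix $\rho>0$ so small that also $p_K<\bar p$ and
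$$
\bar p\,|U(\omega)|^2-(\bar p-p_K)\operatorname{Re}U(\omega)<0. \tag{17}
$$
Choose $\bar p<p_{K-1}<\dots<p_1<\min_{0<q<Q}\Delta_q$. Then choose $\beta_1,\dots,\beta_K>0$ with sum $\beta$ and $\sum_{k\ge1}\beta_kp_k=\beta\bar p$. We have $F(\Delta_q)=\beta(\Delta_q-\bar p)$ for $0<q<Q$, and $F(\Delta_Q)=0$. For $v$ with increments $D_q$, (16) and $D_1=Q$ give $(\mathcal Tv)_q=v_q+\rho Q$ for all $q$.

By (9), $S=0$ means that users with $0<q<Q$ are served on all nonzero gains, while full users are served only on $c_K$, in any amount $b=a_{QK}$. In that case $\mathbf m=(m_0,\dots,m_{Q-1})$ satisfies
$$
\mathbf m'=\mathbf mW+(1-\rho)b\,\mathbf e,\qquad u=b+\beta\,\mathbf m\mathbf j,\qquad \sum_{q,k}p_ka_{qk}=\bar pu-(\bar p-p_K)b. \tag{18}
$$
Let $(m^*,a^*)$ be the equilibrium with $S=0$ and $b=\beta_Km_Q/2$. The corresponding chain is irreducible, so all $m_q^*$ are positive.

**Step 3: gains.** Put $\Pi=\sum p_ka_{qk}^*$ and $w_k=(1-\theta u^*)(p_k-\theta\Pi)$, which is positive for small $\theta$. Take any $N_0>0$, set $c_k=\theta N_0/w_k$, and take $P_{\max}$ large. Then $w^*=(1-\theta u^*)^2\Pi$, so the $p_k$ are the prices (6) at $a^*$. With $\ell=\sum p_k\delta a_{qk}$, a direct computation gives
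$$
\frac{w}{1-\theta u}-\frac{w^*}{1-\theta u^*}=\ell+\frac{\theta\,\ell\,\delta u}{1-\theta u}.
$$
By (8), on any periodic trajectory or equilibrium, the average cost minus $C(m^*,a^*)$ equals the average of
$$
S+\frac{\theta\,\ell\,\delta u}{1-\theta u}. \tag{19}
$$

**Step 4: no equilibrium is cheaper.** The equilibria form a polytope, on which $S$ is linear and nonnegative. Neither this polytope nor $S$, $\ell$, $\delta u$ depends on $\theta$. On the face $S=0$, (18) gives $\delta u=U(1)\delta b$ and $\ell=(\bar pU(1)-\bar p+p_K)\delta b$, so $\ell\,\delta u\ge0$.

Write any equilibrium as a convex combination of vertices. The weight of the vertices outside this face is $O(S)$, so the distance to the face is $O(S)$. Since $\ell\,\delta u$ is Lipschitz, $\ell\,\delta u\ge-\kappa_1S$ on the polytope for some $\kappa_1$. If $\theta\kappa_1\le1-\theta$, then (19) is nonnegative at every equilibrium, and $E^*=C(m^*,a^*)$.

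**Step 5: a cycle is cheaper.** Keep $S=0$ and take
$$
\delta b(t)=s\operatorname{Re}\omega^{-t},\qquad \delta\mathbf m(t)=s\operatorname{Re}\big[(1-\rho)\omega^{1-t}\mathbf e(I-\omega W)^{-1}\big].
$$
This solves (18), has period $Q$, and is feasible for small $s>0$. It gives $\delta u(t)=s\operatorname{Re}[U(\omega)\omega^{-t}]$. The average of $\ell\,\delta u$ is the left side of (17) multiplied by $s^2/2$ if $Q\ge3$, and by $s^2$ if $Q=2$. The average of (19) is thus a negative multiple of $s^2$ plus $O(s^3)$, which is negative for small $s$. ∎

### D. Proof of Theorem 3

The main step is to show that $\Delta_q$, the value of a transmission, is strictly unimodal in $q$ even when prices vary in time. We use an argument of variation-diminishing type [16]. A *valley* of a finite sequence is an interior entry that is no larger than either neighbor.

**Lemma 2.** *Let $F$ be convex and piecewise linear, with slopes in $[0,1]$ and no jump of slope from $0$ to $1$. Given $y_0,\dots,y_3$, put $z_i=y_i-F(y_i)+F(y_{i-1})$ for $i=1,2,3$. Then $z_i$ lies between $y_{i-1}$ and $y_i$. If $z_2$ is a valley of $z$, then $y_1$ or $y_2$ is a valley of $y$ of height at most $z_2$.*

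*Proof.* The first claim follows from the bounds on the slopes. A valley of $y$ has height $\min\{y_1,y_2\}\le z_2$, so it suffices to show that one exists. With the nondecreasing function $G(y)=y-F(y)$,
$$
z_{i+1}-z_i=[G(y_{i+1})-G(y_i)]+[F(y_i)-F(y_{i-1})].
$$
If $y$ has no valley, one of three cases occurs.

- If $y_0<y_1<y_2$, then $z_2\le z_1$ forces slope $0$ on $[y_0,y_1]$ and slope $1$ on $[y_1,y_2]$. This is excluded.
- If $y_1>y_2>y_3$, then $z_2\le z_3$ forces slope $1$ on $[y_3,y_2]$ and slope $0$ on $[y_2,y_1]$. This contradicts convexity.
- If $y_0<y_1=y_2>y_3$, the two inequalities force the left slope at $y_1$ to be both $0$ and $1$. ∎

**Lemma 3.** *For every $L'>0$ there are $T$ and $\eta\in(0,1]$ with the following property. Let $f_0,\dots,f_{T-1}$ be $\eta$-Lipschitz and let $f_T$ be $L'$-Lipschitz. If a trajectory minimizes $\sum_{t<T}C_t+\sum_{t\le T}f_t(m(t))$ from its initial state, then $a(0)$ is a threshold action.*

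*Proof.* **Linearization.** The $T$-slot trajectories from $m(0)$ form a polytope. Let $p_k(t)$ be the prices (6) along the minimizer, and let $\Lambda$ be the linear functional $\sum_{t<T}[\lambda\sum_qqm_q(t)+\sum_{q,k}p_k(t)a_{qk}(t)]$. Move slightly from the minimizer toward any other trajectory, and let $\delta$ denote their difference. Optimality gives
$$
\delta\Lambda+\eta\sum_{t<T}\|\delta m(t)\|+L'\|\delta m(T)\|\ge0 .
$$
Write each norm as a maximum over the dual ball. By the minimax theorem there are vectors $b_t$, with $\|b_t\|_\infty\le\eta$ for $t<T$ and $\|b_T\|_\infty\le L'$, such that our trajectory minimizes $\Lambda+\sum_{t\le T}b_t\cdot m(t)$.

This is a single-user problem. Its value functions are $v(T)=b_T$ and $v(t)=b_t+\mathcal T_tv(t+1)$, where $\mathcal T_t$ and $F_t$ use the prices $p_k(t)$. Let $D_q(t)$ be the increments of $v(t)$, and let $\Delta_q(t)$ be formed from $v(t+1)$. Summing (8) shows that $a(0)$ satisfies (9) with $\Delta(0)$ and $p(0)$. For $t<T$ and $1\le q\le Q$,
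$$
\Delta_q(t)=(1-\rho)D_q(t+1)+\rho D_{q+1}(t+1), \tag{20}
$$
$$
D_q(t)=\lambda+\Delta_q(t)-F_t(\Delta_q(t))+F_t(\Delta_{q-1}(t))+\varepsilon_q(t), \tag{21}
$$
where $|\varepsilon_q(t)|\le2\eta$. The single-user costs are uniformly bounded. The coupling of Lemma 1 therefore gives $|D_q(t)|,|\Delta_q(t)|\le M$, with $M$ depending only on $L'$ and the model. Set $n=\lceil M/\lambda\rceil$ and $T=2n+2$.

**The unperturbed recursion.** Consider any solution of (20)–(21) that is bounded by $M$, has $\varepsilon=0$, and uses prices of the form (6). We show that $(\Delta_1(0),\dots,\Delta_Q(0))$ has no valley.

Let $\mu_t=\min_{0\le q\le Q}\Delta_q(t)\in[-M,0]$. Then $D_q(t)\ge\lambda+\mu_t$ for $1\le q\le Q$, and so $\mu_{t-1}\ge\min\{0,\lambda+\mu_t\}$. Hence $\mu_t=0$ for $t\le n+1$. It follows that $D_q(t)>0$ and $\Delta_q(t)>0$ for $1\le q\le Q$ and $t\le n$.

Suppose that $\Delta(t)$, with $t<n$, has a valley of height $h$ at an index in $\{2,\dots,Q-1\}$. Apply Lemma 2 to (20), with $F(y)=(1-\rho)y$. It gives a valley of $D(t+1)$ of height at most $h$. This valley is not at $Q$, since $D_Q(t+1)>0=D_{Q+1}(t+1)$.

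Lemma 2 also applies to (21), because the prices are distinct and each $\beta_k<1$. It gives a valley of $\Delta(t+1)$ of height at most $h-\lambda$. This valley is not at $1$, since $\Delta_1(t+1)>0=\Delta_0(t+1)$, so its index is again in $\{2,\dots,Q-1\}$. A valley at time $0$ would thus produce one at time $n$ of height at most $M-n\lambda\le0$. This contradicts positivity.

**Conclusion.** Having a valley is a closed condition, and the increments and the price vectors (6) range over compact sets. The same conclusion therefore holds for all solutions bounded by $M$ with $|\varepsilon_q(t)|\le2\eta$, once $\eta$ is small enough. Absence of valleys means that $\Delta_j(0)>\min\{\Delta_i(0),\Delta_l(0)\}$ for $1\le i<j<l\le Q$. By (9) and (6), the sets $I_k=\{q\ge1:\Delta_q(0)\ge p_k(0)\}$ satisfy Definition 1. ∎

*Proof of part 1.* Continue a Bellman action by further Bellman actions. By (3), the resulting trajectory minimizes $\sum_{t<T}C_t+V(m(T))$ for every $T$, so Lemma 3 applies. Also by (3), the bias of any trajectory is at least
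$$
\sum_{t<T}(C_t-g^*)+V(m(T))=V(m(0))+\sum_{t<T}r_t .
$$
Bias optimality therefore forces $r_t=0$ for all $t$.

*Proof of part 2.* Let $(\bar m,\bar a)$ be the given trajectory. If $\sum\bar r_t=\infty$, use Bellman actions and (3). Otherwise, for $\eta\in(0,1]$ define
$$
G_s(m)=\inf\sum_{t\ge s}\big[r_t+\eta\|m(t)-\bar m(t)\|\big],
$$
over trajectories with $m(s)=m$. The function $r$ is Lipschitz. By Lemma 1, $G_s$ is finite and Lipschitz, with a constant $L_1$ independent of $s$ and $\eta$. Take $T$ and $\eta$ from Lemma 3 with $L'=L+L_1$.

The infimum $G_0(\bar m(0))$ is attained, because the sum is lower semicontinuous on a set that is compact in the product topology. By (3), for each $s$ the part of a minimizer on $[s,s+T]$ minimizes
$$
\sum_{t=s}^{s+T-1}\big[C_t+\eta\|m(t)-\bar m(t)\|\big]+(V+G_{s+T})(m(s+T)).
$$
By Lemma 3, all its actions are threshold actions. Comparison with $(\bar m,\bar a)$ gives $\sum r_t+\eta\sum\|m(t)-\bar m(t)\|\le\sum\bar r_t$. Hence $m(t)-\bar m(t)\to0$, and (3) gives
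$$
\sum_{t\ge0}(C_t-\bar C_t)=\sum_{t\ge0}r_t-\sum_{t\ge0}\bar r_t\le0 .
$$

*Proof of part 3.* By (10) and Theorem 1, a trajectory from $m^*$ has bias $\sum R_t\ge0$. Staying at the equilibrium has bias zero, so $V(m^*)=0$. Along Bellman actions the sums (3) are bounded, so $m(t)\to m^*$ by Theorem 1. These sums therefore converge to $V(m(0))$. ∎

### E. Proof of Theorem 4

In a given slot, let $\hat m_q$ be the fraction of users with queue $q$. Let $\hat m_{qk}$ be the fraction with queue $q$ and gain $c_k$, and let $\hat a_{qk}\le\hat m_{qk}$ be the fraction that are also served. Three facts hold under every policy, uniformly in time.

- By Proposition 1, the cost per user is at least $C(\hat m,\hat a)-O(1/N)$. With the powers of that proposition it is at most $C(\hat m,\hat a)$.
- The differences $\hat m_{qk}-\beta_k\hat m_q$ have mean zero and variance at most $1/N$.
- Given the past and the current decisions, the next empirical state has mean $\Phi(\hat m,\hat a)$ and coordinate variances at most $1/N$.

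**Upper bound.** Under $\phi^*$ the users' queues and decisions are independent across users. So $(\hat m(t),\hat a(t))$ has mean $(m(t),a(t))$ and variances $O(1/N)$. The second derivatives of $C$ are bounded on $\{a\ge0,\ u\le1\}$. Taylor's formula gives $\mathbb E\,C(\hat m(t),\hat a(t))\le C_t+O(1/N)$, and (3) completes the bound.

**General lower bound.** The action $a_{qk}=\min\{\hat a_{qk},\beta_k\hat m_q\}$ is feasible at $\hat m$, and $\mathbb E\|a-\hat a\|=O(N^{-1/2})$. Since $C$, $\Phi$ and $V$ are Lipschitz, (2) gives
$$
\mathbb E\big[C(\hat m(t),\hat a(t))+V(\hat m(t+1))-V(\hat m(t))\big]\ge g^*-O(N^{-1/2}).
$$
Averaging over $t$ proves the bound.

**The cases $K=1$ and $Q=1$.** Here $\psi$ has degree at most two, so $\mathbb E\,\psi(\hat m(t+1))=\mathbb E\,\psi(\Phi(\hat m(t),\hat a(t)))+O(1/N)$. The definition of $R$ then gives
$$
\mathcal L_N^\phi\ge g^*-O(1/N)+\limsup_T\frac1T\sum_{t<T}\mathbb E\,R(\hat m(t),\hat a(t)). \tag{22}
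$$
For $K=1$, (11) is an algebraic identity, and $\mathbb E\hat a_q\le\beta\,\mathbb E\hat m_q$. With $\hat u=\sum_q\hat a_q$, we get $\mathbb ER\ge\mathbb EB(\hat u)\ge0$.

For $Q=1$, (13) holds with $\xi=\sum_{k\ge1}(\sigma-w_k)^+(\hat m_{1k}-\beta_k\hat m_1)$. Since $\mathbb E\xi=0$, completing the square in (15) gives
$$
\mathbb ER\ge-\frac{\Gamma\,\mathbb E\xi^2}{4(\sigma-\tau)}=-O(1/N).
$$
In both cases (22) yields the improved bound. ∎

### F. Proof of Proposition 3

Condition (5) says that $0<u^*<\bar u$. Hence $p=p^\circ$, $e_1=0$ and $R=B(u)$ in (11). Write $x=m_1$. The dynamics give
$$
(1-\rho)\sum_{t<T}u(t)=x(0)-x(T)+\rho\sum_{t<T}(1-x(t)). \tag{23}
$$

*Part 1.* By Theorem 1, the bias is $\sum_tB(u(t))+\psi(m(0))-\psi(m^*)$. Replacing every $u(t)$ by $\min\{u(t),u^*\}$ can only raise the backlog, so it preserves feasibility. It does not increase $B$. We may thus assume that a competing trajectory has $u(t)\le u^*$.

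Let $(\tilde x,\tilde u)$ follow the proposed feedback. Its update map $x\mapsto\rho+(1-\rho)(x-\min\{\beta x,u^*\})$ is a nondecreasing contraction with fixed point $m_1^*$. By induction $x(t)\ge\tilde x(t)$, so (23) shows that all partial sums of $\tilde u(t)-u(t)$ are nonnegative.

If $x(0)\ge m_1^*$, then $\tilde u\equiv u^*$. Otherwise $\tilde u$ is nondecreasing. In both cases $-B'(\tilde u(t))$ is nonnegative and nonincreasing. Convexity and summation by parts give
$$
\sum_{t<T}\big[B(u(t))-B(\tilde u(t))\big]\ge\sum_{t<T}\big(-B'(\tilde u(t))\big)\big(\tilde u(t)-u(t)\big)\ge0 .
$$

*Part 2.* Let $\langle\cdot\rangle$ denote the expected average over $T$ slots, and put $s^2=\limsup_T\langle(\hat u-u^*)^2\rangle$ with $s\ge0$. An all-or-nothing policy satisfies
$$
\hat m_{11}-\hat u\le\mathbf 1_{\{\hat u=0\}}\le(\hat u-u^*)^2/(u^*)^2 .
$$
Equation (23) holds in expectation, and $\langle\hat m_{11}\rangle=\beta\langle\hat m_1\rangle$. Together they give $\langle\hat m_{11}-\hat u\rangle=\beta(1-\langle\hat u\rangle/\bar u)+o(1)$ as $T\to\infty$. Since $\limsup_T\langle\hat u\rangle\le u^*+s$,
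$$
\beta\Big(1-\frac{u^*+s}{\bar u}\Big)\le\frac{s^2}{(u^*)^2}.
$$
As $u^*<\bar u$, this forces $s\ge s_0>0$, with $s_0$ independent of $N$ and of the policy. By (22), $\mathcal L_N^\phi\ge g^*+\theta w_1s_0^2-O(1/N)$. Theorem 4 now gives the claim with $\varepsilon_0=\theta w_1s_0^2/2$. ∎
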